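# Time-Invariant Linear Closed-Loop Stackelberg Strategy for Linear-Quadratic Leader-Follower Game with a Single-Input Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the best linear closed-loop Stackelberg strategy when the leader may remember the whole state history but must use the same gains at every stage. The game is linear-quadratic in discrete time, with a stabilizable system, an infinite horizon, positive definite weights and a random initial state. For a follower with one input, we prove that the leader's optimal cost equals the value of an explicit convex program and is approached by strategies of finite order. With two follower inputs the equality can fail. If the follower has one input and the initial state lies in its direction, as it always does when the state is scalar, the program becomes a mixed $H^2/H^\infty$ problem. For almost every such game an optimal strategy exists, but no strategy with finite memory or a finite-dimensional realization is optimal. The proofs write the follower's optimality as a spectral identity, relax it to an inequality, and remove the slack by long delays.

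## 1 Introduction

In a Stackelberg game the leader announces a strategy and the follower optimizes against it. What the leader gains from the announcement depends on the information that the strategy may use.

Open-loop and feedback solutions of linear-quadratic games go back to Simaan and Cruz [2]. They are computed by the maximum principle and by backward recursion [3]. Recently, [4] recovered the continuous-time feedback solution as a time-consistent equilibrium among linear memoryless strategies.

The closed-loop solution is harder, since the follower's reaction depends nonlinearly on the announced gains. Başar and Selbuz [5] gave conditions under which a linear strategy with one-step memory enforces the solution of a team problem, and Tolwinski [6] used nonlinear threats. The formulation closest to ours is that of Medanic [7], who averaged over the initial state and derived necessary conditions for linear memoryless gains. In continuous time, [8] gave a maximum principle for memoryless strategies, and [9] treated nonlinear path-dependent strategies by stochastic target problems. Fixed incentive rules for a myopic follower were studied in [10].

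Li, Xu and Zhang [1] proposed time-varying strategies $u^l_k=\bar K_kx_k+\bar G_kx_{k-1}$ and reported an improvement over feedback. Their example has a notable feature: $\bar K_0=-0.9062$, while the next gains are close to $-0.25$. Thus the leader treats the initial state quite differently from a later unexpected displacement. This option is lost if the rule has no distinguished first stage, or if a new disturbance arrives at every stage. We therefore ask: *what is the best linear strategy whose gains do not depend on time, and how much memory does it use?*

We know of no earlier exact solution of this problem. For a follower with one input, and any dimensions of the state and of the leader's input, we obtain the following.

1. The global infimum over strategies of all memory lengths is the value of a convex program (Theorem 2).
2. If the initial state lies in the follower's input direction, the program is a mixed $H^2/H^\infty$ problem. Its multiplier at an optimal strategy is an algebraic function, and an irreducibility condition guarantees that such a strategy exists (Theorem 3).
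3. For almost every game as in item 2, the optimum is attained, but never by a strategy of finite order (Theorem 4).

Several tools come from elsewhere. We optimize over closed-loop responses, as in system level synthesis [11]. The follower's condition is a form of Kalman's return difference identity [12]. Long delays were used to convexify quadratic problems by Megretski and Treil [13], and the substitution $\zeta=z^\ell$ is familiar from Poletsky's theory of analytic discs [14].

Megretski [15] proved that standard mixed $H^2/H^\infty$ controllers are irrational when the constraint is active, and [16] describes them by duality. Our weight contains an eigenvalue that is generally irrational, and our argument is different. In [17] a mixed control problem is modelled as a Stackelberg game, whereas our reduction goes in the opposite direction.

Section 2 states the problem and Section 3 proves the results. Section 4 contains two examples, and Section 5 concludes.

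**Notation.** A prime denotes transpose and a star conjugate transpose. The symbol $\int$ is the normalized integral over the unit circle $\mathbb T$. For $f=\sum_jf_jz^j$ we put $[f]_+=\sum_{j\ge0}f_jz^j$. Sequences are identified with their generating functions, so $z$ is the delay, and $H^p$ is the Hardy space of the unit disc. Functions have real Fourier coefficients unless stated otherwise. Pointwise relations on $\mathbb T$ hold almost everywhere.

## 2 Problem Statement

The system is
$$x_{k+1}=Ax_k+B_1u^f_k+B_2u^l_k,\qquad k\ge0, \tag{2.1}$$
with state $x_k\in\mathbb R^n$, follower input $u^f_k\in\mathbb R^{m_1}$ and leader input $u^l_k\in\mathbb R^{m_2}$, where $m_1,m_2\ge1$. Put $B=[B_1\ B_2]$ and $m=m_1+m_2$. With $y_k=(x_k;u^f_k;u^l_k)$, the costs are
$$J^f=\sum_{k\ge0}y_k'My_k,\qquad J^l=\sum_{k\ge0}y_k'\bar My_k, \tag{2.2}$$
where $M=\operatorname{diag}(Q,R_1,R_2)$ and $\bar M=\operatorname{diag}(\bar Q,\bar R_1,\bar R_2)$. **Throughout, $(A,B)$ is stabilizable, $B_1\ne0$, $M>0$ and $\bar M>0$.**

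A strategy of the leader is a formal power series $L(z)=\sum_jL_jz^j$, acting by
$$u^l_k=\sum_{j=0}^kL_jx_{k-j}. \tag{2.3}$$
It has *finite memory* if $L$ is a polynomial, and *finite order* if $L$ is rational. The second class contains the first and consists of all finite-dimensional linear filters. We do not require $L$ itself to be stable.

The follower knows $L$ and $x_0$, and may choose any control sequence. Call $L$ *admissible* if the follower can make $J^f$ finite from every $x_0$. The square-summable trajectories satisfying (2.1) and (2.3) then form a nonempty closed affine space. Hence the follower has a unique optimal trajectory, which is linear in $x_0$. Write it as $y=Tx_0$ with $T\in H^2$. If $\mathbb E\,x_0x_0'=\Sigma\ge0$, the leader's expected cost is
$$J(L)=\int\operatorname{tr}(\Sigma T^*\bar MT).$$

**Problem 1.** Find $J^*=\inf J(L)$ over admissible $L$. Decide whether it is attained, and whether finite order suffices to attain it.

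**Remark 1.** Suppose independent zero-mean disturbances of covariance $\Sigma$ are added to (2.1) at every stage. Superposing the follower's responses gives a process whose long-run mean cost per stage is $J(L)$. The case $\Sigma=B_1B_1'$ then describes noise in the follower's actuator. This interpretation is not used in the proofs.

## 3 Main Result

We first parametrize all trajectories by a standard regulator. Put $\Pi(z)=[\,I-zA,\ -zB\,]$, so that (2.1) reads $\Pi y=x_0$. A *response* is a matrix $T=(X;U;W)\in H^2$ with $\Pi T=I$, partitioned like $y$. With it we associate
$$S=E+zTB_1,\qquad E=(0;I_{m_1};0). \tag{3.1}$$
This is the trajectory from $x_0=0$ in which the follower applies a unit impulse and play then continues according to $T$. In particular $\Pi S=0$.

Let $R=\operatorname{diag}(R_1,R_2)$, and let $P$ be the stabilizing solution of
$$P=Q+A'PA-A'PB\Delta^{-1}B'PA,\qquad \Delta=R+B'PB.$$
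Put $F=-\Delta^{-1}B'PA$ and $A_F=A+BF$, and define
$$T^0=\begin{bmatrix}I\\F\end{bmatrix}(I-zA_F)^{-1},\quad
G=\left(\begin{bmatrix}0\\I_m\end{bmatrix}+zT^0B\right)\Delta^{-1/2},\quad
V_0=\Delta^{1/2}\begin{bmatrix}I_{m_1}\\0\end{bmatrix}.$$

**Lemma 1.** *The matrix $G$ has a constant left inverse, and $G^*MG=I$ on $\mathbb T$. The responses are exactly the matrices $T=T^0+GY$ with $Y\in H^2$, and then*
$$S=GV,\qquad V=V_0+zYB_1. \tag{3.2}$$

*Proof.* The left inverse is $\Delta^{1/2}[-F,\ I]$. Given a trajectory $y$, put $v=\Delta^{1/2}[-F,\ I]y$. Then $y=T^0x_0+Gv$, and $y\in H^2$ if and only if $v\in H^2$. Completing squares gives $J^f=x_0'Px_0+\|v\|_2^2$. Taking $x_0=0$ yields $G^*MG=I$. Substitution in (3.1) gives (3.2). ∎

The two costs are compared through the rational matrix
$$N(z)=G(1/z)'\bar MG(z).$$
It is positive definite on $\mathbb T$. Let $\lambda$ be its smallest eigenvalue there, a continuous positive function, and put $\bar\lambda=\int\lambda$.

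We use four classical facts, valid for complex coefficients [18, 19].

* **(F1)** Quotients of $H^\infty$ functions form a field $\mathcal N$, which contains $H^1$ and the rational functions. A nonzero element has nonzero boundary values almost everywhere.
* **(F2)** Let $v\in\mathcal N$ have boundary values in $L^2$. Suppose $vs_i\in H^2$ for functions $s_i\in H^\infty$ with no nonconstant common inner factor. Then $v\in H^2$, by canonical factorization and Smirnov's theorem.
* **(F3)** For a compact null set $K\subset\mathbb T$, some function in the disc algebra equals $1$ on $K$ and has modulus below $1$ on the rest of the closed disc (Fatou).
* **(F4)** An $H^1$ function that is real on $\mathbb T$ is constant. A function $f$ that is meromorphic in the disc, bounded near $\mathbb T$ and real on $\mathbb T$ is rational.

For the last assertion, take a polynomial $q\neq0$ with $qf\in H^\infty$. The real function $|q|^2f$ has no Fourier coefficients below $-\deg q$, so it is a trigonometric polynomial.

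### 3.1 Results of the follower

Every response has $X(0)=I$, so it defines a strategy $L=WX^{-1}$. The next theorem shows when the follower actually chooses that response.

**Theorem 1.** *(a) If $T$ is the follower's optimal response to an admissible $L$, then $L=WX^{-1}$ and*
$$[S^*MT]_+=0. \tag{3.3}$$
*Moreover, $S^*MS=V^*V$ is constant on $\mathbb T$.*

*(b) Let $m_1=1$. Let $T$ be a response such that $S\in H^\infty$, $S^*MS\ge\delta>0$, and the entries of $S$ have no nonconstant common inner factor. Then $L=WX^{-1}$ is admissible, and the follower's optimal response $\tilde T$ satisfies*
$$\|M^{1/2}(\tilde T-T)\|_2\le\delta^{-1/2}\,\big\|[S^*MT]_+\big\|_2. \tag{3.4}$$

*Proof.* (a) Equation (2.3) gives $W=LX$. So for $j\ge0$ the columns of $z^jS$ are finite-cost trajectories from $x_0=0$ that obey (2.3). An optimal trajectory is $M$-orthogonal to them, which is (3.3). For $j\ge1$, $z^jS$ is then orthogonal to both $E$ and $zTB_1$, and hence to $S$. Therefore $S^*MS$ is constant.

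(b) The trajectory $Tx_0$ obeys (2.3), so $L$ is admissible. A trajectory $y$ from $x_0=0$ obeying (2.3) is determined by $u^f$. It therefore equals $Sv$ with $v=u^f/(1+zUB_1)$. If $y\in H^2$, then $v\in\mathcal N$ and $\delta|v|^2\le y^*My$, so $v\in H^2$ by (F2).

Thus $\tilde T=T+Sv$ for a row $v\in H^2$, where $-Sv$ is the $M$-orthogonal projection of $T$ on $SH^2$. Consequently
$$\|M^{1/2}Sv\|_2^2=-\int\operatorname{tr}(v^*S^*MT)\le\|v\|_2\,\big\|[S^*MT]_+\big\|_2.$$
Since $\|v\|_2\le\delta^{-1/2}\|M^{1/2}Sv\|_2$, (3.4) follows. ∎

**Lemma 2.** *If $m_1=1$ and $L$ is admissible and of finite order, then $S$ and $V$ are rational.*

*Proof.* The trajectory with $x_0=0$ and $u^f(z)=1$ is rational. Multiply it by a scalar rational function to get a polynomial column $p$ without zeros and with $p(0)=E$. By Bézout's identity, the finite-cost trajectories from zero form the space $pH^2$.

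Write $p^*Mp=\gamma|q|^2$, where the polynomial $q$ has no zeros in the closed disc and $q(0)=1$. Both $S$ and $p/q$ lie in $pH^2$, equal $E$ at zero, and are $M$-orthogonal to $zpH^2$. Hence $S=p/q$, and $V$ is rational by Lemma 1. ∎

### 3.2 Results of the leader

Since $S^*MT=R_1U+\bar zB_1'T^*MT$, condition (3.3) is an infinite family of quadratic equations. We replace $T^*MT$ in it by a larger Hermitian matrix function $\Phi\in L^1$, and charge for the excess at the rate $\lambda$:
$$\begin{aligned}
J_c=\inf\ &\int\operatorname{tr}\Sigma\big[T^*(\bar M-\lambda M)T+\lambda\Phi\big]\\
\text{subject to }\ &T=T^0+GY,\quad Y\in H^2,\quad \Phi\ge T^*MT,\\
&R_1U_j+B_1'\Phi_{j+1}=0\quad(j\ge0).
\end{aligned} \tag{3.5}$$
This program is convex in $(Y,\Phi)$. Its equations are affine, and its inequality is convex by a Schur complement. The quadratic part of its objective is $\int\operatorname{tr}\Sigma Y^*(N-\lambda I)Y\ge0$.

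**Theorem 2.** *Always $J_c\le J^*<\infty$. If $m_1=1$, then $J^*=J_c$ for every $\Sigma\ge0$, and this value is the infimum of $J(L)$ over admissible strategies of finite order.*

*Proof.* The leader's block of $F$ is an admissible strategy, so $J^*<\infty$. By Theorem 1(a), each admissible $L$ gives a feasible pair $(T,T^*MT)$ with objective $J(L)$. Hence $J_c\le J^*$.

Now let $m_1=1$. For a response $T$ and a function $\Psi\ge0$, put
$$\mathcal C(T,\Psi)=\int\operatorname{tr}\Sigma(T^*\bar MT+\lambda\Psi),\qquad
\mathcal R(T,\Psi)=[S^*MT+\bar zB_1'\Psi]_+ .$$
With $\Psi=\Phi-T^*MT$, program (3.5) minimizes $\mathcal C$ subject to $\mathcal R=0$.

*Step 1: smoothing.* Fix a feasible pair $(T,\Psi)$ and $\delta>0$. Let $\mathcal K_r$ denote the $r$-th Fejér mean, and for $r\ge1$ put
$$Y^r=\mathcal K_rY,\qquad T^r=T^0+GY^r,\qquad
\Psi^r=\mathcal K_r(Y^*Y+\Psi)-(Y^r)^*Y^r+\delta I.$$
Jensen's inequality gives $\Psi^r\ge\delta I$. Also $Y^r\to Y$ in $H^2$ and $\Psi^r\to\Psi+\delta I$ in $L^1$.

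By Lemma 1, $zS^*MT=\Lambda(Y)+B_1'Y^*Y$ for a continuous affine map $\Lambda:H^2\to L^2$. Feasibility says that $\Lambda(Y)+B_1'(Y^*Y+\Psi)$ has no Fourier coefficients of positive index. Fejér means preserve this property, so
$$\mathcal R(T^r,\Psi^r)=\big[\bar z\big(\Lambda(Y^r)-\mathcal K_r\Lambda(Y)\big)\big]_+ .$$
Therefore
$$\|\mathcal R(T^r,\Psi^r)\|_2\to0,\qquad
\mathcal C(T^r,\Psi^r)\to\mathcal C(T,\Psi)+\delta\bar\lambda\operatorname{tr}\Sigma. \tag{3.6}$$

*Step 2: absorbing the slack.* Fix $r$ and drop its superscript. Thus $Y$ is a polynomial and $\Psi\ge\delta I$ is continuous. Given $\varepsilon>0$, choose a continuous unit vector field $\eta:\mathbb T\to\mathbb C^m$ with
$$\eta(\bar z)=\overline{\eta(z)},\qquad \int(\eta^*N\eta-\lambda)\operatorname{tr}(\Sigma\Psi)\le\varepsilon.$$
To obtain it, divide the upper semicircle into small arcs and freeze a lowest eigenvector on each. Join these vectors along the unit sphere over much shorter arcs, take real values at $\pm1$, and reflect.

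Define on $\mathbb T$
$$b=(B_1'\Psi B_1)^{1/2},\quad g=B_1'\Psi/b,\quad \alpha=\eta^*V,\quad \beta=zb,\quad \varrho=(|\alpha|^2+b^2)^{1/2}.$$
Then $b^2\ge\delta|B_1|^2$ and $gB_1=b$, and the Cauchy–Schwarz inequality gives $g^*g\le\Psi$. For $|\zeta|=1$ put
$$\varphi(z,\zeta)=\frac{\bar z\,b\,\zeta}{\varrho+\bar\alpha\zeta}=\sum_{j\ge1}a_j(z)\zeta^j .$$
The $a_j$ are continuous, $\sum\|a_j\|_\infty<\infty$, and $\sum|a_j|^2=1$. Moreover,
$$\alpha+\beta\varphi=\varrho\,\frac{\varrho\zeta+\alpha}{\varrho+\bar\alpha\zeta}$$
has modulus $\varrho$. Expanding $|\alpha+\beta\varphi|^2=\varrho^2$ and dividing by $\beta$ gives
$$\bar\alpha\varphi+\bar\beta|\varphi|^2=\bar\beta-(\alpha\bar\beta/\beta)\,\bar\varphi. \tag{3.7}$$

Put $\varphi_\ell(z)=\varphi(z,z^\ell)$ and $Y^{(\ell)}=Y+\eta\varphi_\ell g$. These functions are uniformly bounded and have real Fourier coefficients, but they need not be analytic. The corresponding matrices are
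$$T^{(\ell)}=T+G\eta\varphi_\ell g,\qquad S^{(\ell)}=G(V+\eta\beta\varphi_\ell).$$
Using $G^*MG=I$, (3.7) and $\bar\beta g=\bar zB_1'\Psi$, we find
$$\begin{aligned}
(S^{(\ell)})^*MS^{(\ell)}&=|V|^2+b^2\ge\delta|B_1|^2,\\
(S^{(\ell)})^*MT^{(\ell)}&=S^*MT+\bar zB_1'\Psi+\bar\varphi_\ell\,\bar\beta\big(\eta^*G^*MT-\alpha g/\beta\big).
\end{aligned} \tag{3.8}$$

For any continuous $f$, the uniform distance from $\varphi_\ell f$ to the polynomials vanishing at zero tends to $0$. Indeed, truncate the series for $\varphi$ and approximate each $a_jf$ by a trigonometric polynomial. For large $\ell$, multiplication by $z^{j\ell}$ leaves only positive powers.

It follows that the $[\,\cdot\,]_+$ part of the last term in (3.8) tends to zero, so
$$[(S^{(\ell)})^*MT^{(\ell)}]_+\to\mathcal R(T,\Psi)\quad\text{in }L^2. \tag{3.9}$$
By the Riemann–Lebesgue lemma, $\varphi_\ell\to0$ and $|\varphi_\ell|^2\to1$ weakly. Hence
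$$\int\operatorname{tr}\Sigma(T^{(\ell)})^*\bar MT^{(\ell)}\to
\int\operatorname{tr}\Sigma\big(T^*\bar MT+(\eta^*N\eta)g^*g\big)\le\mathcal C(T,\Psi)+\varepsilon. \tag{3.10}$$

*Step 3: realization.* The same approximation gives real polynomials $\hat Y^{(\ell)}$ with $\|\hat Y^{(\ell)}-Y^{(\ell)}\|_\infty\to0$.

We may assume that $\hat V=V_0+z\hat Y^{(\ell)}B_1$ has no zeros. Indeed, one entry is nonzero at the origin and has finitely many zeros. Since $m\ge2$, we can add $tz$ to another entry, and all but finitely many real $t$ remove every common zero. Since $B_1\ne0$, this requires an arbitrarily small change of $\hat Y^{(\ell)}$.

The response $T^0+G\hat Y^{(\ell)}$ defines a finite-order strategy $L^{(\ell)}$, and $G\hat V$ has no zeros in the closed disc. By (3.8), Theorem 1(b) applies for large $\ell$ with lower bound $\delta|B_1|^2/2$. Together with (3.9) and (3.10), it gives
$$\limsup_{\ell\to\infty}J(L^{(\ell)})^{1/2}\le\big(\mathcal C(T^r,\Psi^r)+\varepsilon\big)^{1/2}+C\delta^{-1/2}\|\mathcal R(T^r,\Psi^r)\|_2,$$
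where $C$ depends only on the data of the game. Let $\varepsilon\to0$, then $r\to\infty$, and then $\delta\to0$. By (3.6), the infimum over finite-order strategies is at most the objective of the feasible pair chosen in Step 1. ∎

**Remark 2.** The slack $\Psi$ is an extra loss that the leader inflicts on the follower through delayed reactions. At each frequency, $\lambda$ is the least that the leader pays for one unit of this loss. Example 2 shows that the assumption $m_1=1$ cannot be dropped.

### 3.3 The determination of the optimal strategy and its memory

**In this subsection $m_1=1$ and $\Sigma=B_1B_1'$.** When $n=1$, this choice of $\Sigma$ is only a normalization. Consider the mixed $H^2/H^\infty$ problem
$$c=\min\{\mathcal F(V):V\in H^\infty,\ V(0)=V_0\},\qquad
\mathcal F(V)=\int V^*(N-\lambda I)V+\bar\lambda\|V\|_\infty^2. \tag{3.11}$$
The minimum exists by weak-star compactness and lower semicontinuity, and $c>0$. Allowing complex coefficients does not lower it, because $\mathcal F$ is convex and invariant under conjugation of the coefficients.

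**Lemma 3.** *We have $J^*=c-\bar R_1$. The functions $V$ arising from optimal strategies are exactly the minimizers of (3.11) for which $|V|$ is constant on $\mathbb T$.*

*Proof.* Let $(T,\Phi)$ be feasible for (3.5), and put $\psi=B_1'(\Phi-T^*MT)B_1\ge0$. Then
$$|V|^2+\psi=R_1+2\operatorname{Re}(zR_1UB_1)+B_1'\Phi B_1 .$$
By the equations in (3.5), this is a constant $\gamma$. The objective plus $\bar R_1$ equals
$$\int(V^*NV+\lambda\psi)=\int V^*(N-\lambda I)V+\bar\lambda\gamma\ \ge\ \mathcal F(V).$$

Conversely, let $V$ be feasible for (3.11). Put $S=GV$, $\gamma=\|V\|_\infty^2$, $\psi=\gamma-|V|^2$ and $B_1^+=B_1'/|B_1|^2$. Define
$$T^1=T^0+\bar zG(V-V_0)B_1^+,\qquad
v=-\gamma^{-1}[S^*MT^1+\bar z\psi B_1^+]_+,\qquad T=T^1+Sv. \tag{3.12}$$
Since $zT^1B_1=S-E$, we have $vB_1=-\gamma^{-1}[\bar z(\gamma-S^*ME)]_+=0$. So $T$ is a response whose associated column (3.1) is $S$. With $\Psi=\psi(B_1^++zv)^*(B_1^++zv)$, we get
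$$\mathcal R(T,\Psi)=[S^*MT^1+\bar z\psi B_1^+]_++\gamma v=0,\qquad
\mathcal C(T,\Psi)+\bar R_1=\mathcal F(V).$$
Thus $J_c=c-\bar R_1$, and Theorem 2 gives the first claim.

For an admissible strategy, $|V|$ is constant by Theorem 1(a), so $J(L)+\bar R_1=\mathcal F(V)$. Optimal strategies therefore give minimizers of constant modulus.

Finally, let $V$ be a minimizer of constant modulus. If a nonconstant inner function $\theta$ divided $S$, it would divide $V$ by Lemma 1. Then $\theta(0)V/\theta$ would be feasible with value $|\theta(0)|^2c<c$, which is impossible. Since $\psi=0$, Theorem 1(b) shows that (3.12) is the follower's optimal response to $L=WX^{-1}$. This strategy is optimal. ∎

**Lemma 4.** *Let $V$ minimize (3.11), and put $\gamma=\|V\|_\infty^2$. There is a real-valued $\mu\in L^1$ such that the row $h=V^*(N+\mu I)$ satisfies*
$$\int\mu=0,\qquad \lambda+\mu\ge0,\qquad(\lambda+\mu)(\gamma-|V|^2)=0,\qquad h\in H^1,\qquad hV=c. \tag{3.13}$$

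*Proof.* Complex coefficients are allowed in this lemma. Let $\mathcal P$ consist of the columns $Z$ in the disc algebra with $Z(0)=V_0$. The Fejér means of $V$ show that $\inf_{\mathcal P}\mathcal F=c$.

On $\mathcal P$, the term $\bar\lambda\|Z\|_\infty^2$ is the maximum of $\int|Z|^2d\pi$ over positive measures $\pi$ of mass $\bar\lambda$. These measures form a weak-star compact convex set. The resulting functional is convex and continuous in $Z$, and affine and continuous in $\pi$. Sion's minimax theorem [20] therefore gives one $\pi$ with
$$\int Z^*(N-\lambda I)Z+\int|Z|^2d\pi\ge c\qquad(Z\in\mathcal P).$$

Let $K$ be a compact null set and take $f$ from (F3). Replace $Z$ by $Z(1-f^j)/(1-f(0)^j)$ and let $j\to\infty$. This removes $\pi|_K$ from the inequality. By regularity, the whole singular part of $\pi$ can be removed.

Let $\lambda+\mu\ge0$ be the density of the remaining part. By bounded almost everywhere convergence of Fejér means,
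$$\int Z^*(N+\mu I)Z\ge c\qquad(Z\in H^\infty,\ Z(0)=V_0). \tag{3.14}$$
Taking $Z=V$, we obtain
$$c\le\int V^*(N-\lambda I)V+\int(\lambda+\mu)|V|^2\le\mathcal F(V)=c.$$
Equality forces $\int\mu=0$ and the third relation in (3.13). It also shows that $V$ minimizes the left side of (3.14). Variations in $zH^\infty$ then give $h\in H^1$. The function $hV\in H^1$ is real and has mean $c$, so it equals $c$ by (F4). ∎

**Theorem 3.** *Let $m_1=1$ and $\Sigma=B_1B_1'$, so that $J^*=c-\bar R_1$.*

*(a) Suppose $\det(\xi I-N(z))$ is irreducible as a polynomial in $\xi$ over $\mathbb C(z)$. Then (3.11) has a unique minimizer $V$, and (3.12) gives an optimal strategy $L=WX^{-1}$. If $n=1$, it is the only optimal strategy.*

*(b) For any optimal strategy, $\mu=(c-V^*NV)/\gamma$ and $h\in H^\infty$. The matrix*
$$\mathcal A(z)=N(z)-\gamma^{-1}V(z)h(z),\qquad|z|<1, \tag{3.15}$$
*has a characteristic polynomial whose coefficients are rational in $z$, and $-\mu$ is a root of it on $\mathbb T$. Thus $\mu$ satisfies an algebraic equation of degree $m_2+1$.*

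*Proof.* (a) Let $V$ be a minimizer, and suppose that $\lambda+\mu=0$ on a set of positive measure. On that set, the rows $h,hN,\dots,hN^{m-1}$ all annihilate a lowest eigenvector of $N$. By (F1) they are linearly dependent over $\mathcal N$. Since $hV=c>0$, they span a nonzero proper $N$-invariant space of rows.

Hence $\det(\xi I-N)$ has a monic factor over $\mathcal N$ of degree between $1$ and $m-1$. Up to sign, its coefficients are elementary symmetric functions of some of the eigenvalues of $N(z)$. They are therefore bounded near $\mathbb T$ and real on $\mathbb T$. By (F4) they are rational, which contradicts irreducibility.

So $\lambda+\mu>0$ almost everywhere, and by (3.13) every minimizer has constant modulus. The midpoint of two minimizers is again a minimizer, and equality in the convexity of $\|\cdot\|_\infty^2$ forces all three to have the same modulus. By the parallelogram law they coincide. Lemma 3 gives the optimal strategy. If $n=1$, then $V$ determines $T$ through (3.1), and $T$ determines $L$.

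(b) Here $|V|^2=\gamma$, so $hV=c$ gives the formula for $\mu$. Thus $\mu$ and $h$ are bounded. On $\mathbb T$ we have $V^*\mathcal A=-\mu V^*$, while $w^*\mathcal A=w^*N$ for every $w\perp V$.

In an orthonormal basis starting with $V/|V|$, the matrix $\mathcal A$ is therefore block triangular. Its diagonal blocks are $-\mu$ and the Hermitian compression of $N$ to $V^\perp$. So the coefficients of its characteristic polynomial are real on $\mathbb T$. They are also meromorphic in the disc and bounded near $\mathbb T$, and (F4) applies. ∎

Below, "almost every" refers to Lebesgue measure on the data $(A,B,Q,R_1,R_2,\bar Q,\bar R_1,\bar R_2)$, with $n$ and $m_2$ fixed.

**Lemma 5.** *The irreducibility condition of Theorem 3(a) holds for almost every game. In particular, it holds if $n=1$, $A\ne0$, $B=(b_1,\dots,b_m)$ has no zero entry, and*
$$M=\operatorname{diag}(w_0,\dots,w_m),\qquad \bar M=\operatorname{diag}(\rho_0w_0,\dots,\rho_mw_m)$$
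*with distinct $\rho_0,\dots,\rho_m$.*

*Proof.* Use the basis $[G,\ T^0]$, for which $\Pi G=0$ and $\Pi T^0=I$. It shows that $\det(\xi I-N)$ equals, up to a nonzero factor in $\mathbb C(z)$,
$$\chi(z,\xi)=z^n\det\begin{bmatrix}\bar M-\xi M&\Pi(1/z)'\\ \Pi(z)&0\end{bmatrix}.$$
This polynomial has degree $m$ in $\xi$ and at most $2n$ in $z$. Its coefficients are polynomials in the data.

In the stated special case, $\chi$ is a constant multiple of
$$\big(Az^2-(1+A^2-r(\xi))z+A\big)\prod_{i\ge1}(\rho_i-\xi),\qquad
r(\xi)=-w_0(\rho_0-\xi)\sum_{i\ge1}\frac{b_i^2}{w_i(\rho_i-\xi)}.$$
It has no factor depending on $\xi$ alone, since $r$ has a pole at each $\rho_i$, $i\ge1$. The discriminant of the quadratic in $z$ is $(r-(1+A)^2)(r-(1-A)^2)$. The function
$$\frac{(1+|A|)^2}{w_0(\rho_0-\xi)}+\sum_{i\ge1}\frac{b_i^2}{w_i(\rho_i-\xi)}$$
has positive derivative between consecutive poles and has a zero there. So the discriminant has a simple zero and is not a square in $\mathbb C(\xi)$. By Gauss's lemma, $\chi$ is irreducible in $\mathbb C[z,\xi]$, and hence over $\mathbb C(z)$.

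Adding stable, uncontrolled and decoupled states does not change $N$. Thus irreducible examples exist in all dimensions. In a reducible case, $\chi$ is a product of polynomials of bidegrees at most $(j,i)$ and $(2n-j,m-i)$, for some $j$ and some $1\le i<m$. Such products form an algebraic set, because images of products of projective spaces are algebraic. The reducible data therefore lie in a proper algebraic subset. ∎

**Theorem 4.** *Fix $n,m_2\ge1$, and let $m_1=1$ and $\Sigma=B_1B_1'$. For almost every game, Problem 1 has an optimal strategy, and no optimal strategy has finite order. In these games every admissible finite-memory strategy is strictly improved by some finite-order strategy.*

*Proof.* Existence follows from Theorem 3(a) and Lemma 5. The last assertion follows from the others and Theorem 2. It remains to exclude finite order.

Assume that $A_F$ has distinct eigenvalues $a_1,\dots,a_n$. Step 3 shows that this holds almost everywhere. We have
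$$G(1/z)=\left(\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}I\\F\end{bmatrix}(zI-A_F)^{-1}B\right)\Delta^{-1/2}. \tag{3.16}$$
So the only possible poles of $N$ in the disc are simple poles at the $a_i$, with residues $K_i$ of rank at most one.

*Step 1: there are finitely many rational multipliers.* Suppose an optimal strategy has finite order. By Lemma 2 and Theorem 3(b), $\mu$ is rational, and $-\mu(z)$ is an eigenvalue of $\mathcal A(z)$ throughout the disc. Hence $\mu$ has no poles there other than the $a_i$.

As $z\to a_i$, the matrix $(z-a_i)\mathcal A(z)$ tends to $K_i$, whose eigenvalues lie in $\{0,\operatorname{tr}K_i\}$. So $\mu$ has at most a simple pole at $a_i$, with residue $0$ or $-\operatorname{tr}K_i$. On $\mathbb T$ it is real and bounded, with mean zero. By (F4), for some $\mathcal I\subset\{1,\dots,n\}$,
$$\mu=\mu_{\mathcal I}:=-2\operatorname{Re}\sum_{i\in\mathcal I}\frac{\operatorname{tr}K_i}{z-a_i}\quad\text{on }\mathbb T. \tag{3.17}$$

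*Step 2: variation along a line of games.* Replace $\bar M$ by $\bar M+\sigma M>0$. This replaces $N$ by $N+\sigma I$, and changes neither $K_i$ nor $\mu_{\mathcal I}$.

Fix $\mathcal I$, and put $N_{\mathcal I}=N+\mu_{\mathcal I}I$ and $\sigma_{\mathcal I}=-\min_{\mathbb T}(\lambda+\mu_{\mathcal I})$. Let $\mathsf P$ be the orthogonal projection on the complex space $zH^2$, and let $\mathsf T$ be the compression of multiplication by $N_{\mathcal I}$ to that space. For $\sigma>\sigma_{\mathcal I}$, the equations
$$\mathsf P\big((N_{\mathcal I}+\sigma I)Z\big)=0,\qquad Z(0)=V_0$$
have the unique solution in $H^2$
$$Z^\sigma=V_0-(\sigma+\mathsf T)^{-1}\mathsf P(N_{\mathcal I}V_0).$$
It is real-analytic in $\sigma$ and tends to $V_0$ in $H^2$ as $\sigma\to\infty$. By (F4), $(Z^\sigma)^*(N_{\mathcal I}+\sigma I)Z^\sigma$ is constant on $\mathbb T$.

Suppose game $\sigma$ has a finite-order optimum with multiplier $\mu_{\mathcal I}$. Then (3.13) gives $\sigma\ge\sigma_{\mathcal I}$, and $V=Z^\sigma$ if the inequality is strict. Thus
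$$\sigma=\sigma_{\mathcal I},\quad\text{or}\quad \sigma>\sigma_{\mathcal I}\ \text{ and }\ |Z^\sigma|\text{ is constant on }\mathbb T. \tag{3.18}$$

Suppose (3.18) holds for uncountably many $\sigma$. The Fourier coefficients of $|Z^\sigma|^2$ are analytic in $\sigma$, so $|Z^\sigma|$ is constant on $\mathbb T$ for every $\sigma>\sigma_{\mathcal I}$. The same then holds for $(Z^\sigma)^*N_{\mathcal I}Z^\sigma$, and for its $L^1$ limit $V_0'NV_0+|V_0|^2\mu_{\mathcal I}$. Taking the residue at $a_1$ gives
$$V_0'K_1V_0=0\quad\text{or}\quad V_0'K_1V_0=|V_0|^2\operatorname{tr}K_1. \tag{3.19}$$
So if (3.19) fails, only countably many points of the line satisfy (3.18) for some $\mathcal I$.

*Step 3: (3.19) fails almost everywhere.* Choose $\hat x,\hat w$ with $A_F\hat x=a_1\hat x$, $\hat w'A_F=a_1\hat w'$ and $\hat w'\hat x=1$. By (3.16), $K_1=\beta\alpha'$, where
$$\beta=\Delta^{-1/2}B'\hat w,\qquad \alpha=G(a_1)'\bar M\begin{bmatrix}\hat x\\F\hat x\end{bmatrix}.$$
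Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^m$, and suppose that
$$e_1'F\hat x,\qquad e_2'F\hat x,\qquad \hat w'B_1,\qquad \hat w'B\Delta^{-1}e_2\qquad\text{are all nonzero.} \tag{3.20}$$

The last two conditions imply that $V_0'\beta\ne0$ and that $\beta$ is not a multiple of $V_0$. The equations (3.19) read
$$(V_0'\beta)\,V_0'\alpha=0,\qquad \big(|V_0|^2\beta-(V_0'\beta)V_0\big)'\alpha=0,$$
so each is a nontrivial linear equation in $\alpha$.

The first two conditions in (3.20) make all three blocks of $(\hat x;F\hat x)$ nonzero. Also $G(a_1)$ has full column rank. Hence $\alpha$ ranges over all of $\mathbb C^m$ as the blocks of $\bar M$ range over complex symmetric matrices. So (3.19) confines the real matrix $\bar M$ to two proper subspaces.

Distinctness of the $a_i$ and (3.20) follow if five functions of $(A,B,M)$ are nonzero. These are the discriminant of $A_F$, the observability determinants of $(A_F,e_1'F)$ and $(A_F,e_2'F)$, and the controllability determinants of $(A_F,B_1)$ and $(A_F,B\Delta^{-1}e_2)$.

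These functions are real-analytic, by the implicit function theorem for the Riccati equation. Their domain is connected, since the stabilizable pairs are the images $(A_0-BF_0,B)$ of the triples $(A_0,B,F_0)$ with $A_0$ Schur stable.

To see that none vanishes identically, let $A$ be stable and diagonal with distinct nonzero entries. Let $M=I$, and let every entry of $B$ equal $\varepsilon$. As $\varepsilon\to0$, we have $A_F\to A$ and $\Delta\to I$, and each row of $F/\varepsilon$ tends to $-(1,\dots,1)(I-A^2)^{-1}A$. All five functions are therefore nonzero for small $\varepsilon>0$, and hence almost everywhere.

Finally, the data with distinct $a_i$ that satisfy (3.18) at $\sigma=0$ for some $\mathcal I$ form a Borel set. By Steps 2 and 3, it meets almost every line $\bar M+\sigma M$ in a countable set. By Fubini's theorem it is null. ∎

**Remark 3.** Theorem 2 approximates the optimum by rational strategies, which may use the leader's past inputs as well as past states. We do not claim that polynomial strategies always approach $J^*$.

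## 4 Simulation

**Example 1.** Take the coefficients of [1] on the infinite horizon:
$$A=3,\quad B_1=B_2=1,\quad M=\operatorname{diag}(2,1,10),\quad \bar M=\operatorname{diag}(1,1,2),\quad\Sigma=1.$$
The ratios $\rho_i$ are $1/2$, $1$ and $1/5$. By Lemma 5 and Theorem 3, there is exactly one optimal strategy. We show that it does not have finite order.

With $s=(1-3z)(1-3/z)$, the eigenvalues of $N$ solve
$$(22+10s)\xi^2-(17+12s)\xi+(3+2s)=0.$$
On $\mathbb T$ we have $s\in[4,16]$. Hence $\lambda>1/5$ and $\kappa:=\int\operatorname{tr}N>1$. Since $A_F\ne0$, the matrix $N(0)$ is finite, and its eigenvalues are $1$ and $1/5$. By (3.17), a finite-order optimum would have $\mu=0$ or $\mu=\kappa-\operatorname{tr}N$.

If $\mu=0$, then $T$ is the leader's team optimum. Along it, $x_{k+1}=ax_k$ and $u^f_k=-\bar Pax_k$, where $\bar P$ is the team cost and $a=3/(1+1.5\bar P)$. The follower's cost $P^f$ along this trajectory exceeds $\bar P$, because $M-\bar M=\operatorname{diag}(1,0,8)$. So the first Fourier coefficient of $S^*MS$ is
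$$a(P^f-\bar P)\ne0, \tag{4.1}$$
which contradicts Theorem 1(a).

If $\mu=\kappa-\operatorname{tr}N$, then $\operatorname{tr}\mathcal A=\operatorname{tr}N-c/\gamma$ shows that the eigenvalues of $\mathcal A$ are $-\mu$ and the constant $\kappa-c/\gamma$. This constant is a compression of $N$ on $\mathbb T$, so it exceeds $1/5$. Also $-\mu(0)=6/5-\kappa<1/5$. Thus $1/5$ is not an eigenvalue of $\mathcal A(0)$.

However, $G(0)V_0=E$ and $\bar ME=ME$ give $N(0)V_0=V_0$. By (3.15), $\mathcal A(0)$ and $N(0)$ induce the same map on $\mathbb C^2/\operatorname{span}V_0$. So $\mathcal A(0)$ does have the eigenvalue $1/5$, a contradiction.

We next compare costs. The rounded values below are illustrations and are not used in any proof. For polynomial $L$, the proof of Lemma 2 gives
$$J(L)=\exp\Big(\int\log p^*Mp\Big)\int\frac{p^*\bar Mp}{p^*Mp}-1,\qquad p=(z;\ 1-3z-zL;\ zL).$$
Since $|V|$ is constant for admissible strategies, any bounded real $\mu$ of mean zero gives the lower bound
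$$J^*\ge\inf_{Z\in H^2,\ Z(0)=V_0}\int Z^*(N+\mu I)Z-1 .$$

**Table 1.** Leader's cost for $x_0=1$

| Strategy or bound | Cost |
|---|---|
| Interior gains of [1] used at every stage, $L=-0.25-0.19z$ | 7.779 |
| Feedback gain reported in [1], $L=-0.9335$ | 6.601 |
| $L=-0.88$ | 6.594 |
| $L=-0.92+0.12z$ | 6.540 |
| Lower bound for all memory lengths, $\mu=0.04(z+\bar z)$ | 6.534 |
| Team optimum | 6.437 |

Without their special first stage, the gains of [1] perform worse than feedback. Memory still helps, but it closes only about 40% of the gap between feedback and the team optimum. One step of memory gives most of this benefit, although no finite number of steps gives all of it.

**Example 2.** We show that $J_c<J^*$ can occur when $m_1=2$. Take two decoupled copies of Example 1, with $\Sigma=I$. Add one leader input that does not affect the state, with weight $1$ in $J^f$ and weight $\varepsilon<1/5$ in $J^l$. Then $\lambda=\varepsilon$.

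The team response is feasible for (3.5), with $\Phi_{j+1}=-U_j$ and a large fixed $\Phi_0$. Hence $J_c\to2\bar P$ as $\varepsilon\to0$.

Suppose that $J^*\to2\bar P$ along some sequence $\varepsilon\to0$, and take nearly optimal strategies. By strong convexity of the team problem, their responses, with the extra row deleted, converge in $H^2$ to the team response.

By Theorem 1(a), $S^*MS$ is a constant matrix $\Gamma$. Write $\Gamma=\Theta+d^*d$, where $d$ is the extra row of $S$. Then $\Theta\to\phi I_2$ in $L^1$, where $\phi$ is nonconstant by (4.1). Since $d^*d$ has rank at most one, the smallest eigenvalue of $\Gamma$ lies between the two eigenvalues of $\Theta$. Thus $\phi$ is an $L^1$ limit of constants, a contradiction. Therefore $J_c<J^*$ for all small $\varepsilon$.

## 5 Conclusion

For a single-input follower, the optimal cost of time-invariant linear closed-loop Stackelberg strategies is the value of a convex program, and finite-order strategies approach it. When the initial state lies in the follower's input direction, almost every game has an optimal strategy, and none of its optimal strategies has finite order. We have not determined the exact value for several follower inputs, where the program gives only a lower bound. Attainment and memory for a general initial covariance also remain open.
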